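# How many bins? A sharp limit for two-step estimation in sparse varying-coefficient functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Fan and Müller (2010) estimate a covariate-dependent slope function from sparse longitudinal data by sorting the $n$ subjects into $P$ covariate bins, computing a raw estimate in each bin and smoothing the raw estimates linearly. We determine how far this scheme can be improved by changing the raw estimator, the smoother or $P$. We work in a centred Gaussian model with scalar response, uniform design and a fixed number $L\ge2$ of noisy measurements per curve. The predictor covariance satisfies a link condition with decay exponent $\alpha>1$ and a relative Lipschitz condition in the covariate. The slope has Sobolev smoothness $\nu>0$ in time and two derivatives in the covariate.

With $b_n=n^{-\nu/(5\nu+4\alpha+2)}$, some two-step estimator attains the minimax mean integrated squared error $b_n^4$ if and only if $b_n^{-1}\lesssim P\lesssim b_n^{-5}$. For $b_n^{-5}\le P\le n/\log n$, the best attainable risk is of order $(n/P)^{-2\nu/(2\alpha+1)}\exp\{-\Theta(\sqrt{\log(Pb_n^5)})\}$. The lower bound in this range holds for every sum of arbitrary within-bin statistics, so no bias correction inside the bins avoids it.

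## 1. Introduction

The varying-coefficient functional linear model relates a response $Y$ to a predictor curve $X$ through a slope that changes with a scalar covariate $Z$. For centred variables it reads

$$E(Y\mid X,Z)=\int_0^1\beta(Z,s)X(s)\,ds. \tag{1.1}$$

Cardot and Sarda (2008) studied it for completely observed curves. Wu, Fan and Müller (2010) treated longitudinal data, where each curve is measured with error at a few random times. They follow the two-step idea of Fan and Zhang (2000). The range of $Z$ is cut into $P$ bins of width $h$, the estimator of Yao, Müller and Wang (2005) gives a raw slope $\tilde\beta_p$ in bin $p$, and the final estimate is

$$\hat\beta(z,s)=\sum_{p=1}^P\omega_p(z)\,\tilde\beta_p(s), \tag{1.2}$$

with local linear weights of bandwidth $b$. They prove consistency when $P\asymp n^{1/8}$ and $b/h$ is bounded.

Much more is now known about the model without a covariate. Hall and Horowitz (2007) found minimax rates for complete curves, and Yan and Yao (2026a, 2026b) found them for sparse to dense designs. It is natural to expect that better raw estimators, combined with bias correction, would make (1.2) optimal over a wide range of $P$.

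A parallel question is how many machines a divide-and-conquer method can use; see Zhang, Duchi and Wainwright (2015), Battey et al. (2018) and Dobriban and Sheng (2021). The critical values found by Shang and Cheng (2017) and Liu, Shang and Cheng (2018) concern a prescribed local estimator, a smoothing spline or kernel ridge regression, and leave open whether another local estimator does better. Lower bounds for all protocols, such as those of Duchi et al. (2014), constrain the number of transmitted bits, which (1.2) does not restrict. We know of no earlier limit on $P$ for sparse functional regression, with or without a covariate, that covers all raw estimators.

We obtain such a limit, and show that it is sharp, in the Gaussian model of Section 2 under mean integrated squared error. If $b_n$ is the optimal bandwidth, then a rate-optimal two-step estimator exists exactly when

$$b_n^5\lesssim h\lesssim b_n.$$

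The exponent 5 depends neither on the eigenvalue decay nor on the smoothness of the slope in time. For narrower bins, the best risk deteriorates polynomially, and we identify the exponent and the order of the subpolynomial correction.

The location of the limit has a simple heuristic explanation. From $m=n/P$ sparsely measured curves, a $J\times J$ covariance matrix is estimated with operator error about $(J/m)^{1/2}$. Its smallest eigenvalue is about $J^{-\alpha}$. Inversion is therefore stable only if $J^{2\alpha+1}\lesssim m$, a type of condition familiar from inverse problems with a noisy operator (Hoffmann and Reiss (2008)). This is not a lower bound, because a raw estimator need not be stable. It needs only a small bias and a variance that the second step can average away. Our main result shows that trading variance for bias in this way gains only a subpolynomial factor.

The proof combines three ingredients. The first is a tridiagonal covariance perturbation of the kind used in lower bounds for convex optimization (Nesterov (2004)). The second is the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). The third is a risk inequality for sums of within-bin statistics, related in spirit to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

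Section 2 describes the model and the estimators. Section 3 states the results and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Two-step estimation from sparse and noisy data

### 2.1. Model and conditions

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\beta_z=\beta(z,\cdot)$. The $n$ subjects are independent. The covariate $Z_i$ is uniform on $[0,1]$. Given $Z_i=z$, the curve $X_i$ is centred Gaussian with covariance operator $G_z$. For a fixed integer $L\ge2$ we observe $Z_i$, the times $S_{i1},\dots,S_{iL}$, and

$$Y_i=\langle\beta_{Z_i},X_i\rangle+e_i,\qquad U_{ij}=X_i(S_{ij})+\varepsilon_{ij},\quad 1\le j\le L. \tag{2.1}$$

The $S_{ij}$ are uniform on $[0,1]$, and the $e_i$ and $\varepsilon_{ij}$ are standard normal. These variables are mutually independent and independent of $(Z_i,X_i)$.

Fix a periodized orthonormal wavelet basis generated by a continuous, compactly supported wavelet. It consists of $\phi_{0,0}\equiv1$ and $\phi_{l,u}$ for $l\ge0$ and $1\le u\le2^l$. We use two standard properties:

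- $\sum_u\phi_{l,u}(s)^2\le C2^l$ for all $s$ and $l$.
- For some integer $D$, level $l$ contains $\lfloor2^l/D\rfloor$ wavelets that vanish outside pairwise disjoint open intervals of length $D2^{-l}$.

Let $\Pi_l$ be the projection onto levels $0,\dots,l$, with kernel $\Pi_l(s,s')$ and rank $2^{l+1}$. For $\alpha>1$ and $\nu>0$, put

$$\Lambda\phi_{l,u}=2^{-l\alpha}\phi_{l,u},\qquad \|f\|_\nu^2=\sum_{l,u}2^{2l\nu}\langle f,\phi_{l,u}\rangle^2 .$$

For a sufficiently regular wavelet, $\|\cdot\|_\nu$ is equivalent to the periodic Sobolev norm. Given $d>1$, let $\mathcal F$ be the set of pairs $(G,\beta)$ that satisfy the following conditions.

**[B1]** For all $z,z'$ and $f$,
$$d^{-1}\|\Lambda f\|\le\|G_zf\|\le d\|\Lambda f\|,\qquad \|(G_z-G_{z'})f\|\le d|z-z'|\,\|\Lambda f\|.$$

**[B2]** The map $z\mapsto\beta_z\in L^2[0,1]$ is twice continuously differentiable, with $\|\beta_z\|_\nu\le1$ and $\|\partial_z^2\beta_z\|\le1$ for all $z$.

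The first part of [B1] is a link condition as in Cardot and Johannes (2010). It makes the $j$th eigenvalue of $G_z$ of order $j^{-\alpha}$. The eigenfunctions are unknown and may change with $z$. Operator monotonicity of the square root gives

$$d^{-1}\Lambda\preceq G_z\preceq d\Lambda. \tag{2.2}$$

Hence the wavelet series of $X_i(s)$ converges in mean square for each $s$, with conditional variance bounded uniformly in $z$ and $s$. This series defines $X_i(s)$ in (2.1).

We measure error by

$$R(\hat\beta)=E\int_0^1\|\hat\beta_z-\beta_z\|^2dz,\qquad R_{\rm pred}(\hat\beta)=E\langle\hat\beta_{Z^*}-\beta_{Z^*},X^*\rangle^2,$$

where $(Z^*,X^*)$ is an independent copy of $(Z_1,X_1)$.

### 2.2. Two-step and additive estimators

Divide $[0,1]$ into $P\le n$ bins $I_p$ of width $h=1/P$ with centres $z_p$. The *design* consists of all the $Z_i$ and $S_{ij}$. Let $\mathcal D_p$ consist of the $U_{ij}$ and $Y_i$ of the subjects in bin $p$, together with any independent randomization private to that bin.

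An estimator is *additive* if $\hat\beta=\sum_pT_p$, where $T_p\in L^2([0,1]^2)$ is any measurable function of $\mathcal D_p$ and the design. It is *two-step* if it has the form (1.2), where $\omega_p\in L^2[0,1]$ depends only on the design and $\tilde\beta_p\in L^2[0,1]$ depends only on $\mathcal D_p$ and the design.

Two-step estimators are additive. Additive estimators also allow local polynomial fits within bins and a different smoother for each basis coefficient. The estimator of Wu, Fan and Müller is two-step when its tuning parameters are deterministic or depend only on the design. It remains so if each raw estimate is tuned within its own bin.

Throughout, we write

$$m=\frac nP,\qquad J_0=m^{1/(2\alpha+1)},\qquad J_*=n^{1/(2\alpha+1+5\nu/2)},\qquad b_n=J_*^{-\nu/2},$$

and

$$Q=Pb_n^5=(J_*/J_0)^{2\alpha+1}. \tag{2.3}$$

Positive constants $c$ and $C$, and the meaning of "large $n$", depend only on $\alpha,\nu,d,L$ and the wavelet. Unnumbered constants may change from line to line.

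### 2.3. An estimator that attains the bounds

#### 2.3.1. Raw estimates

Let $l_0$ be the largest integer with $2^{l_0}\le\min(J_0,J_*)$. For a small constant $c_0$, fixed in the proof of Theorem 2, put

$$\Delta=\big\lfloor c_0\sqrt{\log\max(Q,1)}\big\rfloor,\qquad l_1=l_0+\Delta .$$

Let $r_0$ be the smallest integer with $(1-d^{-2})^{r_0}\le2^{-\nu-\alpha/2-1}$, and define batch sizes

$$m_l=\Big\lceil\frac{m}{12r_0(1+|l-l_0|)^2}\Big\rceil .$$

If bin $p$ has fewer than $m/2$ subjects, set $\tilde\beta_p=0$. Otherwise start from $f=0$. For $l=0,\dots,l_1$ in turn, apply $r_0$ times the update

$$f\leftarrow f+\frac{1}{d\,m_l}\,\Lambda^{-1}\sum_{i\in\text{batch}}U_{i1}\{Y_i-U_{i2}f(S_{i2})\}\,\Pi_l(S_{i1},\cdot). \tag{2.4}$$

Each update uses the next $m_l$ unused subjects of the bin, in the order of their indices. The last iterate is $\tilde\beta_p$. At most $m/4+r_0(l_1+1)$ subjects are needed. When $m\ge\log n$ we have $l_1=o(m)$, so this number is at most $m/2$ for large $n$.

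The coarse-to-fine schedule is that of cascadic multigrid (Bornemann and Deuflhard (1996)). Products of distinct measurements remove the bias due to measurement error, as in Yao, Müller and Wang (2005) and Yan and Yao (2026a). Because the batches are fresh, the mean of the iterates follows the noiseless recursion exactly, even when their variance is large.

#### 2.3.2. Smoothing the raw estimates

Use (1.2) with the local linear weights for the points $z_p$, the uniform kernel on $[-1,1]$ and the bandwidth

$$b=\max(3h,\,2^{-l_1\nu/2}).$$

If $P<\max(3,2d^2)$, use $\hat\beta=0$ instead.

## 3. Asymptotic properties

We first record two benchmarks, which follow from standard arguments.

**Proposition 1.** *Assume (2.1).*

*(a) Every estimator satisfies $\sup_{\mathcal F}R(\hat\beta)\ge cb_n^4$.*

*(b) Every two-step estimator with $P$ bins satisfies $\sup_{\mathcal F}R(\hat\beta)\ge cP^{-4}$.*

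The main result concerns narrow bins.

**Theorem 1 (Lower bound for all additive estimators).** *Assume (2.1). For large $n$ and $b_n^{-5}\le P\le n$, every additive estimator satisfies*

$$\sup_{\mathcal F}R(\hat\beta)\ge c\,m^{-2\nu/(2\alpha+1)}e^{-C\sqrt{\log Q}}=c\,b_n^4\,Q^{2\nu/(2\alpha+1)}e^{-C\sqrt{\log Q}}$$

*and*

$$\sup_{\mathcal F}R_{\rm pred}(\hat\beta)\ge c\,m^{-(2\nu+\alpha)/(2\alpha+1)}e^{-C\sqrt{\log Q}}.$$

*Both bounds remain true if the supremum is restricted to models in which $G_z$ does not depend on $z$.*

The bound for $R$ cannot be improved, apart from its constants.

**Theorem 2 (Attainment).** *Assume (2.1). For large $n$ and $1\le P\le n/\log n$, the two-step estimator of Section 2.3, which uses $\alpha$, $\nu$ and $d$, satisfies*

$$\sup_{\mathcal F}R(\hat\beta)\le\begin{cases}C(P^{-4}+b_n^4),&Q\le1,\\[2pt] C\,m^{-2\nu/(2\alpha+1)}e^{-c\sqrt{\log Q}},&Q\ge1.\end{cases}$$

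Since $Q^{2\nu/(2\alpha+1)}e^{-C\sqrt{\log Q}}\to\infty$ as $Q\to\infty$, the three results combine as follows.

**Corollary 1 (The admissible numbers of bins).** *Under (2.1), the minimax value of $R$ over $\mathcal F$ is of order $b_n^4$. For a sequence $1\le P=P(n)\le n$, some two-step estimator attains this order if and only if*

$$b_n^{-1}\lesssim P\lesssim b_n^{-5}.$$

*In particular, $P\asymp n^{1/8}$ permits a rate-optimal two-step estimator if and only if $3\nu\le4\alpha+2\le35\nu$.*

Thus the ratio $b/h$, which is bounded in the theory of Wu, Fan and Müller, may grow at the optimal bandwidth to order $b_n^{-4}$ and no further.

**Remark 1 (Functional responses).** The lower bounds extend to any functional-response class that contains the models $Y_i(t)\equiv Y_i$ with $(G,\beta)\in\mathcal F$. Independent observation times for the response can be conditioned on, and its measurement errors are private randomization. Integrating an estimate of $\beta(z,s,t)$ over $t\in[0,1]$ preserves its additive or two-step form and does not increase the loss.

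**Remark 2 (The limit is caused by the unknown covariance).** Suppose that $G$ is known, and let $\bar G$ be its average over $I_p$. Take $2^l\asymp J_*$ and use the raw estimate

$$m^{-1}\sum_{i:Z_i\in I_p}U_{i1}Y_i\,(\Pi_l\bar G\Pi_l)^{-1}\Pi_l(S_{i1},\cdot),$$

with the inverse taken on the range of $\Pi_l$. Its mean is the function $\beta_l^\circ$ in the proof of Lemma 4, which is within $C(2^{-l\nu}+h^2)$ of $\beta_{z_p}$. The smoothed estimator is a sum over independent subjects and has variance at most $C2^{l(2\alpha+1)}/(nb)$. With $b=\max(3h,b_n)$, its risk is $O(P^{-4}+b_n^4)$ for $P$ as large as $n$. Not knowing $G$ therefore leaves the minimax rate unchanged but creates the upper limit on $P$.

**Remark 3 (No covariate effect).** If neither $\beta$ nor $G$ depends on $z$, the bins are a random split of the sample. In the proofs of Proposition 1(a) and Theorem 1, take $B=1$ and $\psi_1\equiv1$. In the proof of Theorem 2, take $\omega_p=1/P$; the bias terms in $h$ and $b$ then vanish, and $Pb$ becomes $P$. The same proofs apply with $5\nu/2$ replaced by $2\nu$. They show that an additive estimator can attain the minimax order $n^{-2\nu/(2\nu+2\alpha+1)}$ if and only if $P\lesssim n^{2\nu/(2\nu+2\alpha+1)}$.

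## 4. Concluding remarks

An optimal estimator in our model resolves about $J_*$ components of the slope. A two-step estimator can do so only if each bin holds at least a constant multiple of $J_*^{2\alpha+1}$ subjects on average, far more than the number of components. With smaller bins, the risk is determined by the bin size up to a factor $n^{o(1)}$.

The lower bounds carry over to larger models, for instance those with unknown means, non-Gaussian curves or unknown design densities. The upper bound is proved only under (2.1), [B1] and [B2].

Theorem 1 concerns expected squared error and a linear second step. It does not cover nonlinear aggregation, including the choice of tuning parameters from the responses of all bins. We have not determined the constant in front of $\sqrt{\log Q}$, or the limit on $P$ when $L$ grows with $n$.

## Appendix: Auxiliary results and proofs

Fix a smooth function $\psi\not\equiv0$ that vanishes outside $(1/4,3/4)$ and satisfies $|\psi|,|\psi''|\le1$. For an integer $B\ge1$, put $\psi_w(z)=\psi(Bz-w+1)$ for $w=1,\dots,B$. We call the indices $w$ *windows*. Note that $\|\psi_w\|^2=\|\psi\|^2/B$.

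### A.1. Two general inequalities

The first lemma is a variance form of the erasure comparison in Polyanskiy and Wu (2020). We include its short proof.

**Lemma 1.** *Let $\sigma$ take finitely many values, and let $W_1,\dots,W_K$ be conditionally independent given $\sigma$. Suppose that the conditional law of $W_i$ depends on $\sigma$ only through $a_i(\sigma)$, and that the $\chi^2$-divergence between any two of these laws is at most $\eta_i\le1$. Let $W_i^\dagger$ equal $a_i(\sigma)$ with probability $\eta_i$ and an erasure symbol otherwise, according to independent coins. Then, for every real function $f$,*

$$\operatorname{var}E\{f(\sigma)\mid W_1,\dots,W_K\}\le\operatorname{var}E\{f(\sigma)\mid W_1^\dagger,\dots,W_K^\dagger\}.$$

*Proof.* First let $K=1$. Write $\mu$ for the law of $a_1(\sigma)$, $p_a$ for the conditional densities, $\bar p=\sum_a\mu(a)p_a$, and $\bar f(a)=E\{f\mid a_1(\sigma)=a\}-Ef$. Then

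$$E(f\mid W_1)-Ef=\sum_a\mu(a)\bar f(a)\Big\{\frac{p_a(W_1)}{\bar p(W_1)}-1\Big\}.$$

By the Cauchy–Schwarz inequality and the convexity of $\chi^2$, the second moment of this expression is at most

$$\sum_a\mu(a)\bar f(a)^2\cdot\sum_a\mu(a)\chi^2(p_a\|\bar p)\le\eta_1\sum_a\mu(a)\bar f(a)^2=\operatorname{var}E(f\mid W_1^\dagger).$$

This holds for every law of $\sigma$.

For general $K$, replace $W_i$ by $W_i^\dagger$ one index at a time. Apply the case $K=1$ to the conditional law of $\sigma$ given the other current observations. No replacement increases the expected conditional variance of $f$, which proves the claim. ∎

The next lemma is the only place where additivity is used.

**Lemma 2.** *Let $\sigma$ take finitely many values, and let $\mathcal D_1,\dots,\mathcal D_P$ be conditionally independent given $\sigma$. Suppose that*

$$\operatorname{var}E\{f(\sigma)\mid\mathcal D_p\}\le\tfrac12\operatorname{var}f(\sigma)\quad\text{for all }f\text{ and }p. \tag{A.1}$$

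*Let $g=g(\sigma)\in\{-1,1\}$ have mean zero, and put $\kappa=\sum_p\operatorname{var}E(g\mid\mathcal D_p)$. Then every real statistic $T=\sum_pT_p(\mathcal D_p)$ and every $a>0$ satisfy*

$$E(T-ag)^2\ge\frac{a^2}{1+2\kappa}.$$

*Proof.* We may assume that $ET^2<\infty$. Independent summands of a square-integrable sum are square-integrable, and $\sigma$ takes finitely many values. Hence $ET_p^2<\infty$ for each $p$.

Put $f_p=E(T_p\mid\sigma)$. By (A.1),

$$\operatorname{var}f_p=\operatorname{cov}\{T_p,E(f_p\mid\mathcal D_p)\}\le\big(\tfrac12\operatorname{var}T_p\,\operatorname{var}f_p\big)^{1/2}.$$

So $\operatorname{var}f_p\le\frac12\operatorname{var}T_p$, and therefore $\operatorname{var}T_p\le2E\operatorname{var}(T_p\mid\sigma)$. Conditional independence now gives $\sum_p\operatorname{var}T_p\le2V$, where $V=E\operatorname{var}(T\mid\sigma)$.

Let $x=E(Tg)=\sum_p\operatorname{cov}\{T_p,E(g\mid\mathcal D_p)\}$. Then $x^2\le2V\kappa$. Moreover,

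$$E(T-ag)^2=V+E\{E(T\mid\sigma)-ag\}^2\ge V+(a-x)^2 .$$

It follows that $a\le|a-x|+(2\kappa V)^{1/2}\le(1+2\kappa)^{1/2}\{E(T-ag)^2\}^{1/2}$. ∎

### A.2. A least favourable family

Let $r\ge1$ be an integer and $J=2^l$. Put

$$k=rL,\qquad\lambda=J^{-\alpha},\qquad\delta=\frac{J^{-\nu}}{4d},\qquad B=\lceil J^{\nu/2}\rceil,\qquad\rho=\frac{1-d^{-1}}2 .$$

Assume that $J\ge D(k+1)$, and let $M=\lfloor J/\{D(k+1)\}\rfloor$. Choose $(k+1)M$ wavelets $\phi_u$ of level $l$ that live on disjoint open intervals of length $D/J$. We call these intervals, and their indices $u$, *cells*. Divide the cells into *layers* $\mathcal C_0,\dots,\mathcal C_k$ of size $M$.

Give each cell $u$ and each window $w$ an independent uniform sign $\sigma_u$ or $\sigma_w$. Let $\sigma$ be the vector of all these signs, and define

$$v_j=M^{-1/2}\sum_{u\in\mathcal C_j}\sigma_u\phi_u,\qquad 0\le j\le k.$$

The $v_j$ are orthonormal and satisfy $\Lambda v_j=\lambda v_j$ and $\sup_sv_j(s)^2\le CJ/M\le Cr$.

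Let $\mathbf A$ be the adjacency matrix of the path $0,1,\dots,k$, and put

$$(y_0,\dots,y_k)^T=(\mathbf I-\rho\mathbf A)^{-1}(1,0,\dots,0)^T.$$

Since $\|\mathbf A\|\le2$, the eigenvalues of $\mathbf I-\rho\mathbf A$ lie in $[d^{-1},2-d^{-1}]\subset[d^{-1},d]$. Thus $\sum_jy_j^2\le d^2$. The Neumann series has non-negative terms, so $y_0\ge1$ and $y_k\ge\rho^k$. Define

$$G=\Lambda-\rho\lambda\sum_{j=1}^k(v_{j-1}\otimes v_j+v_j\otimes v_{j-1}),\qquad \beta_z=\delta\sum_{w=1}^B\sigma_w\psi_w(z)\sum_{j=0}^ky_jv_j. \tag{A.2}$$

The operator $G$ acts as $\lambda(\mathbf I-\rho\mathbf A)$ on the span of the $v_j$, and as $\Lambda$ on its orthogonal complement. So [B1] holds with $G_z\equiv G$. Also $\|\beta_z\|_\nu\le d\delta J^\nu\le1$ and $\|\partial_z^2\beta_z\|\le d\delta B^2\le1$, which gives [B2]. Finally,

$$G\beta_z=\lambda\delta\sum_w\sigma_w\psi_w(z)\,v_0,\qquad\operatorname{var}(Y\mid Z=z,\sigma)=1+\lambda\delta^2y_0\sum_w\psi_w(z)^2. \tag{A.3}$$

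The response is correlated only with layer 0, although the slope has a component in layer $k$. The next lemma shows that one bin carries very little information about that component. We say that subject $i$ *visits* a cell if the cell contains one of $S_{i1},\dots,S_{iL}$.

**Lemma 3.** *There are constants $c_1$ and $C_1$ with the following property. Suppose that $\lambda r\le c_1$ and $P\ge2B$, and put*

$$\eta=C_1\lambda^2r^2,\qquad N=\frac{e^{-r}}{L\eta}.$$

*Condition on a design in which no cell is visited by more than $N$ subjects of any one bin. Then (A.1) holds. Moreover, for every window $w$ and every $u\in\mathcal C_k$,*

$$\sum_p\operatorname{var}E(\sigma_w\sigma_u\mid\mathcal D_p)\le PJ^{-5\nu/2}e^{-r^2}. \tag{A.4}$$

*Proof.* Fix a bin. Since $h\le1/(2B)$, at most one of the functions $\psi_w$ is not identically zero on it. Call that window *active*.

*Step 1: splitting a subject into two observations.* Consider a subject $i$ of the bin. Put $\tau=\lambda\delta\psi_w(Z_i)$ for the active window $w$, or $\tau=0$ if there is none. Let $\mathbf v_j=(v_j(S_{i1}),\dots,v_j(S_{iL}))^T$, and let $\boldsymbol\Gamma\succeq0$ be the matrix of the kernel of $\Lambda$ at these times.

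By (A.3), $Y_i$ is $N(0,V_i)$, where $V_i\ge1$ does not depend on $\sigma$. Given $Y_i$ and $\sigma$, the vector $\mathbf U_i=(U_{i1},\dots,U_{iL})^T$ is Gaussian with mean $\sigma_w\tau Y_i\mathbf v_0/V_i$ and covariance $\mathbf I+\boldsymbol\Gamma+\mathbf H$, where

$$\mathbf H=-\rho\lambda\sum_{j=1}^k(\mathbf v_{j-1}\mathbf v_j^T+\mathbf v_j\mathbf v_{j-1}^T)-\frac{\tau^2}{V_i}\mathbf v_0\mathbf v_0^T .$$

Each time lies in at most one cell, so $\|\mathbf H\|\le C\lambda r\le1/4$ for small $c_1$. We can therefore realize $\mathbf U_i$ as $\mathbf U_i'+\mathbf U_i''$, where, given $\sigma$,

$$\mathbf U_i'\sim N(0,\tfrac12\mathbf I+\boldsymbol\Gamma+\mathbf H),\qquad\mathbf U_i''\mid Y_i\sim N(\sigma_w\tau Y_i\mathbf v_0/V_i,\tfrac12\mathbf I),$$

and $\mathbf U_i'$ is independent of $(Y_i,\mathbf U_i'')$. Revealing these two observations separately cannot decrease the variance of a conditional expectation.

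For centred Gaussian laws with covariances $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$, we have $1+\chi^2=\det(\mathbf I-\mathbf E^2)^{-1/2}$, provided that $\mathbf E=\boldsymbol\Sigma_2^{-1/2}(\boldsymbol\Sigma_1-\boldsymbol\Sigma_2)\boldsymbol\Sigma_2^{-1/2}$ has norm less than one. Hence any two conditional laws of $\mathbf U_i'$ are within $\chi^2$-divergence $C\lambda^2r^2$. For any two conditional laws of $(Y_i,\mathbf U_i'')$, the formula for a Gaussian shift gives

$$1+\chi^2\le E\exp(C\tau^2rY_i^2/V_i)\le1+C\lambda^2\delta^2r .$$

Choose $C_1$ so that the two divergences are at most $\eta$ and $\delta^2\eta$, respectively. Then decrease $c_1$ so that $\eta\le1$.

*Step 2: a random graph.* Say that subject $i$ *links* two distinct cells if they are joined by a chain of cells, all visited by $i$, in which consecutive layer numbers differ by at most one. This relation is transitive on distinct cells. The layer numbers of linked cells differ by less than $L$. Say that $i$ *anchors* a cell $u$ if $\tau\ne0$, $u\in\mathcal C_0$ and $i$ visits $u$.

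The law of $\mathbf U_i'$ depends on $\sigma$ only through the products $\sigma_u\sigma_{u'}$ over pairs linked by $i$. The law of $(Y_i,\mathbf U_i'')$ depends on $\sigma$ only through the products $\sigma_w\sigma_u$ over cells anchored by $i$, where $w$ is active.

Form a graph whose vertices are all cells and windows, using two independent coins for each subject of the bin. With probability $\eta$, join all pairs that the subject links. With probability $\delta^2\eta$, join all cells that it anchors to the active window. By Lemma 1, we may replace $\mathcal D_p$ by the coins and the products of signs along the edges.

This information determines $\sigma$ up to an independent uniform flip of each connected component. Call a vertex set $F$ *even* if it meets every component in an even number of vertices. The conditional mean of $\sigma_F=\prod_{x\in F}\sigma_x$ is $\sigma_F$ if $F$ is even, and zero otherwise. Expanding $f=\sum_F\hat f(F)\sigma_F$ gives

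$$\operatorname{var}E(f\mid\mathcal D_p)\le\sum_{F\ne\emptyset}\hat f(F)^2\Pr(F\text{ is even}). \tag{A.5}$$

*Step 3: proof of (A.1).* Each component contains at most one window. So a non-empty set consisting only of windows is never even. If $F$ contains a cell, it can be even only if that cell is not isolated. This has probability at most $2N\eta\le e^{-r}<1/2$. Now (A.1) follows from (A.5).

*Step 4: proof of (A.4).* The set $\{w,u\}$ is even exactly when $u$ is connected to $w$. This requires $w$ to be active. A shortest path from $u\in\mathcal C_k$ to $w$ consists of $j$ link edges followed by one anchor edge. The link edges lead from layer $rL$ to layer 0, so $j\ge r$. They come from distinct subjects, because otherwise transitivity would shorten the path. Thus the path uses $j+1$ distinct coins.

At each link there are at most $NL$ choices of a subject and a next cell. There are at most $N$ choices of the anchoring subject. Since $NL\eta=e^{-r}$,

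$$\Pr(u\text{ is connected to }w)\le\sum_{j\ge r}(NL\eta)^j\,N\delta^2\eta\le\delta^2e^{-r^2}.$$

The window $w$ is active in at most $P/(2B)+2\le2P/B$ bins. Summing (A.5) over these bins and using $2\delta^2/B\le J^{-5\nu/2}$ proves (A.4). ∎

### A.3. Proofs of the lower bounds

**Proof of Theorem 1.** By (2.3), $PJ_0^{-5\nu/2}=Q^{1+5\nu/(4\alpha+2)}\ge1$. Put

$$r=1+\Big\lfloor\sqrt{\log(PJ_0^{-5\nu/2})}\Big\rfloor\le1+C\sqrt{\log Q}.$$

Let $J$ be the power of two with $J_0e^{A_0r}\le J<2J_0e^{A_0r}$, where $A_0\ge1$ is a large constant. Then

$$PJ^{-5\nu/2}e^{-r^2}\le1. \tag{A.6}$$

Since $J\ge e^{A_0r}$ and $\alpha>1$, a large $A_0$ ensures that $J\ge D(k+1)$, that $\lambda r\le c_1$, and that

$$N=\frac{J^{2\alpha}e^{-r}}{LC_1r^2}\ge J .$$

Also $P\ge b_n^{-5}$, while $B\le Cb_n^{-1}e^{C\sqrt{\log n}}$ because $J_0\le J_*$ and $Q\le n$. Hence $P\ge2B$ for large $n$.

We next check the design condition of Lemma 3. The number of subjects of a given bin who visit a given cell is binomial with mean $\mu\le mLD/J$. For large $A_0$,

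$$\frac\mu N\le L^2DC_1r^2e^r\,\frac{m}{J^{2\alpha+1}}\le L^2DC_1r^2e^{r-(2\alpha+1)A_0r}\le e^{-2}.$$

By Chernoff's bound, this number exceeds $N$ with probability at most $(e\mu/N)^N\le e^{-J}$. There are at most $PJ$ pairs of a bin and a cell. By (A.6) and $r\le\log J$,

$$PJe^{-J}\le J^{1+5\nu/2}\exp\{(\log J)^2-J\}\le\tfrac12,$$

again for large $A_0$. So the design, which is independent of $\sigma$, satisfies the condition with probability at least $1/2$. Fix such a design.

The functions $\Phi_{w,u}(z,s)=\psi_w(z)\phi_u(s)/\|\psi_w\|$, for $1\le w\le B$ and $u\in\mathcal C_k$, are orthonormal. By (A.2),

$$\langle\beta,\Phi_{w,u}\rangle=a\,\sigma_w\sigma_u,\qquad a^2=\frac{\delta^2\|\psi\|^2y_k^2}{BM}.$$

For an additive estimator, $\langle\hat\beta,\Phi_{w,u}\rangle$ is a sum of functions of the individual $\mathcal D_p$. Lemma 3 and (A.6) allow us to apply Lemma 2 with $\kappa\le1$. Averaged over $\sigma$, each of these $BM$ coefficients is therefore estimated with mean squared error at least $a^2/3$. Summing over the coefficients and averaging over the design gives

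$$\max_\sigma\sum_{w,u}E\langle\hat\beta-\beta,\Phi_{w,u}\rangle^2\ge\tfrac16\delta^2\|\psi\|^2\rho^{2rL}\ge cJ_0^{-2\nu}e^{-Cr}.$$

Bessel's inequality yields the bound for $R$. By (2.2), $R_{\rm pred}(\hat\beta)$ is at least $\lambda/d$ times the same sum. Since $\lambda\ge cJ_0^{-\alpha}e^{-Cr}$, the second bound follows. ∎

**Proof of Proposition 1.** In both parts, take $G_z\equiv\Lambda$.

(a) Let $J=2^l\in[J_*,2J_*)$, $B=\lceil J^{\nu/2}\rceil$ and $\delta=c_2J^{-\nu}$ with $c_2\le1/4$. For signs $\sigma_{w,u}$, the slopes

$$\beta_z=\delta J^{-1/2}\sum_{w=1}^B\sum_{u=1}^J\sigma_{w,u}\psi_w(z)\phi_{l,u}$$

satisfy [B2]. Given the design, $(\mathbf U_i,Y_i)$ is centred Gaussian with covariance at least the identity. Flipping $\sigma_{w,u}$ changes only the entries $\operatorname{cov}(U_{ij},Y_i)$, each by $2J^{-\alpha-1/2}\delta|\psi_w(Z_i)\phi_{l,u}(S_{ij})|$.

For two such Gaussian laws, the Kullback–Leibler divergence is at most half the squared Frobenius distance between their covariances. Neighbouring experiments therefore have divergence at most $Cn\delta^2J^{-2\alpha-1}/B\le Cc_2^2$. For small $c_2$, Assouad's lemma (Tsybakov (2009), Section 2.7) bounds the maximal risk below by a constant times $\int\|\beta_z\|^2dz=\delta^2\|\psi\|^2\asymp b_n^4$.

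(b) Take $B=2P$ and $\beta(z,s)=B^{-2}\sum_w\sigma_w\psi_w(z)$, with independent uniform signs. Then [B2] holds. The function $\int\hat\beta(\cdot,s)\,ds$ lies in the span of $\omega_1,\dots,\omega_P$, which is independent of $\sigma$. The projection onto this span has trace at most $P$. So the average squared distance from $\int\beta(\cdot,s)\,ds$ to the span is at least $B^{-4}\|\psi_1\|^2(B-P)=\|\psi\|^2B^{-4}/2$. ∎

### A.4. Proof of the upper bound

**Lemma 4.** *Assume [B1], [B2], $P\ge2d^2$ and $m\ge\log n$, and let $n$ be large. Condition on the bin memberships of all subjects. If bin $p$ contains at least $m/2$ subjects, then*

$$\|E\tilde\beta_p-\beta_{z_p}\|\le C(2^{-l_1\nu}+h^2),\qquad E\|\tilde\beta_p-E\tilde\beta_p\|^2\le C\,\frac{2^{l_0(2\alpha+1)}}m\,e^{C_2\Delta^2},$$

*where $C$ and $C_2$ do not depend on $c_0$.*

*Proof.* *Step 1: the target of the bin.* Let $\bar G$, $\bar\beta$ and $\bar g$ be the averages of $G_z$, $\beta_z$ and $G_z\beta_z$ over $I_p$. By [B1] and $h\le1/(2d^2)$, we have $\|\bar Gf\|\ge\|\Lambda f\|/(2d)$. By [B2], $\|\partial_z\beta_z\|\le3$. Therefore

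$$|\langle\bar g-\bar G\bar\beta,f\rangle|=\Big|P\int_{I_p}\langle\beta_z-\bar\beta,(G_z-\bar G)f\rangle\,dz\Big|\le Ch^2\|\bar Gf\| .$$

The Riesz representation theorem gives $\zeta$ with $\|\zeta\|\le Ch^2$ and $\bar g-\bar G\bar\beta=\bar G\zeta$. Put $\beta^\circ=\bar\beta+\zeta$. Since $z_p$ is the midpoint of $I_p$,

$$\bar G\beta^\circ=\bar g,\qquad\|\beta^\circ-\beta_{z_p}\|\le Ch^2,\qquad\|(I-\Pi_l)\beta^\circ\|\le C(2^{-l\nu}+h^2). \tag{A.7}$$

*Step 2: the bias.* Put $\|f\|_\Lambda^2=\langle\Lambda f,f\rangle$ and $\epsilon_l=2^{-l\alpha/2}(2^{-l\nu}+h^2)$. Let $\beta_l^\circ$ be the projection of $\beta^\circ$ onto the range of $\Pi_l$ for the inner product $\langle\bar G\cdot,\cdot\rangle$. The operator $\bar G$ inherits (2.2), so

$$\|\beta_l^\circ-\beta^\circ\|_\Lambda\le d\|(I-\Pi_l)\beta^\circ\|_\Lambda\le C\epsilon_l .$$

Given $f$, each summand in (2.4) has mean $\Pi_l(\bar g-\bar Gf)$. The next iterate $f^+$ thus satisfies

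$$E(f^+\mid f)-\beta_l^\circ=\mathcal K_l(f-\beta_l^\circ),\qquad\mathcal K_l=I-d^{-1}\Lambda^{-1}\Pi_l\bar G .$$

On the range of $\Pi_l$, the operator $\mathcal K_l$ is self-adjoint for $\langle\Lambda\cdot,\cdot\rangle$, and its spectrum lies in $[0,1-d^{-2}]$.

Let $t_l=\|Ef-\beta^\circ\|_\Lambda$ at the end of level $l$, with $t_{-1}=\|\beta^\circ\|_\Lambda\le C$. By the choice of $r_0$,

$$t_l\le2^{-\nu-\alpha/2-1}t_{l-1}+C\epsilon_l .$$

Since $\epsilon_{l-1}\le2^{\nu+\alpha/2}\epsilon_l$, induction gives $t_l\le C\epsilon_l$. As $\mathcal K_l$ is a contraction, every iterate $f$ of level $l$ also satisfies $\|Ef-\beta^\circ\|_\Lambda\le C\epsilon_l$. Consequently,

$$\|Ef-\beta^\circ\|\le2^{l\alpha/2}\|Ef-\beta^\circ\|_\Lambda+\|(I-\Pi_l)\beta^\circ\|\le C(2^{-l\nu}+h^2).$$

The same inequality holds with $\beta_l^\circ$ in place of $Ef$. Together with (A.7), this proves the bias bound. It also shows that $\|Ef\|\le C$ for all iterates.

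*Step 3: the variance.* Given the design, $U_{ij}$ and $Y_i$ have bounded fourth moments. The times $S_{i1}$ and $S_{i2}$ are independent, and $E\|\Pi_l(S_{i1},\cdot)\|^2=2^{l+1}$. Given $f$, each summand in (2.4) therefore has expected squared norm at most $C2^l(1+\|f\|^2)$.

Let $v=E\|f-Ef\|_\Lambda^2$, and let $v^+$ be the same quantity after one update of level $l$. We have $E\|f\|^2\le C+2^{l\alpha}v$. Also $\|\Lambda^{-1}g\|_\Lambda^2\le2^{l\alpha}\|g\|^2$ on the range of $\Pi_l$. The conditional variance formula and the contraction property give

$$v^+\le(1+Cx_l)v+C2^{-l\alpha}x_l,\qquad x_l=2^{l(2\alpha+1)}/m_l .$$

Starting from $v=0$, we obtain

$$E\|\tilde\beta_p-E\tilde\beta_p\|^2\le C\prod_{l=0}^{l_1}(1+Cx_l)^{r_0}\,\sum_{l=0}^{l_1}2^{(l_1-l)\alpha}x_l .$$

With $\xi=2^{l_0(2\alpha+1)}/m\le1$, the definition of $m_l$ gives

$$x_l\le C\xi\,2^{(l-l_0)(2\alpha+1)}(1+|l-l_0|)^2 .$$

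Thus $\sum_{l\le l_0}x_l\le C$, and $1+Cx_l\le e^{C(l-l_0)}$ for $l>l_0$. The product is therefore at most $Ce^{C\Delta^2}$, and the sum is at most $C\xi e^{C\Delta}$. Since $\Delta$ is an integer, $\Delta\le\Delta^2$, and the variance bound follows. ∎

**Proof of Theorem 2.** If $P<\max(3,2d^2)$, then $Q\le1$ for large $n$, and the zero estimator has risk at most $1\le CP^{-4}$.

Otherwise $3h\le b\le1$. The centres within distance $b$ of any $z$ are equally spaced, their number is of order $Pb$, and their empirical variance is of order $b^2$. Hence $|\omega_p(z)|\le C/(Pb)$. The weights vanish at all other centres and reproduce linear functions.

Given the bin memberships, the raw estimates are independent. A bin has fewer than $m/2$ subjects with probability at most $e^{-m/8}$, and its raw error then has norm at most one. Taylor's formula and Lemma 4 give

$$R(\hat\beta)\le C\Big\{b^4+2^{-2l_1\nu}+e^{-m/8}+\frac{2^{l_0(2\alpha+1)}e^{C_2\Delta^2}}{mPb}\Big\}.$$

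Since $l_1=o(m)$, we have $e^{-m/8}\le2^{-2l_1\nu}$ for large $n$. Since $b\ge2^{-l_1\nu/2}$ and $mP=n$, the last term is at most

$$2^{-2l_1\nu}\Big(\frac{2^{l_0}}{J_*}\Big)^{2\alpha+1+5\nu/2}\,2^{5\nu\Delta/2}e^{C_2\Delta^2}.$$

By (2.3), the power of $2^{l_0}/J_*$ is at most $1/\max(Q,1)$. Choose $c_0=\{C_2+(5\nu/2)\log2\}^{-1/2}$. Then $2^{5\nu\Delta/2}e^{C_2\Delta^2}\le\max(Q,1)$, and so

$$R(\hat\beta)\le C(P^{-4}+2^{-2l_1\nu}).$$

If $Q\le1$, then $2^{-2l_1\nu}\asymp b_n^4$. If $Q\ge1$, then

$$2^{-2l_1\nu}\asymp m^{-2\nu/(2\alpha+1)}\,2^{-2\nu c_0\sqrt{\log Q}}.$$

This is at least $cb_n^4e^{-C\sqrt{\log n}}$, which exceeds $b_n^{20}\ge P^{-4}$ for large $n$. ∎
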